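\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\Large\bfseries A short algebraic proof of rigorous perturbation bounds
for the generalized Cholesky factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}\medskip

A short, self-contained proof is given of Li and Yang's rigorous perturbation
bound for the generalized Cholesky factorization $K=LJL^T$, where $L$ is
nonsingular and lower triangular and $J=\operatorname{diag}(I_m,-I_n)$. Two matrix
identities take the place of their continuation argument. The proof also yields
more. For a symmetric perturbation $\Delta K$, the hypothesis
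$\|L^{-1}\|_2^2\|\Delta K\|_F<1/2$ is relaxed to $\|L^{-1}\|_2^2\|\Delta K\|_F<1$,
and under the original hypothesis the constant $2+\sqrt2$ drops to $\sqrt2$.
Their bound for small componentwise perturbations of backward error type is
obtained in the same way.

\medskip
\noindent{\em AMS classification:} 15A23; 15A45

\medskip
\noindent{\em Keywords:} Generalized Cholesky factorization; Rigorous perturbation
bound; Quasidefinite matrix; Diagonal scaling

\section{Introduction}

All matrices in this paper are real. We write $X^T$ for the transpose of $X$ and
$I_r$ for the $r\times r$ identity, and we abbreviate $I_{m+n}$ to $I$.

Suppose that $A\in\mathbb{R}^{m\times m}$ is symmetric positive definite,
$B\in\mathbb{R}^{n\times m}$ has full row rank, and $C\in\mathbb{R}^{n\times n}$
is symmetric positive semidefinite. Then the saddle point matrix
\begin{equation}\label{eq:K}
K=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix}
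\end{equation}
can be written as
\begin{equation}\label{eq:fact}
K=LJL^T,\qquad
L=\begin{bmatrix}L_{11}&0\\ L_{21}&L_{22}\end{bmatrix},\qquad
J=\begin{bmatrix}I_m&0\\ 0&-I_n\end{bmatrix},
\end{equation}
with $L$ nonsingular and lower triangular \cite{Zhao}. For any symmetric $K$, we
call such a representation a generalized Cholesky factorization. The block
$L_{21}=BL_{11}^{-T}$ automatically has the rank of $B$, and we put no separate
condition on it (see Remark~\ref{rem:rank}).

The sensitivity of $L$ has been studied in \cite{WZ,LYS,LY}, among other papers.
Our subject is the main theorem of Li and Yang \cite[Theorem 3.1]{LY}. It gives a
rigorous bound, that is, one with no neglected higher-order terms, involving the
condition number of $L$ after the best column scaling. Its proof follows Chang and
Stehl\'e's treatment of the ordinary Cholesky factorization \cite{CS}. One factors
$K+t\Delta K$ for every $t\in[0,1]$, derives a quadratic inequality for the change
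in the factor, and selects the smaller root by continuity in $t$. The resulting
estimate is then used to absorb the quadratic term in a second, scaled inequality.
The same scheme appears in later work \cite[Section 4]{SF}. The other common route
to rigorous bounds uses Lyapunov majorants and the Banach fixed point theorem
\cite{LW}, \cite[Section 3]{SF}.

The proof below has no path, quadratic inequality or fixed point. After a
congruence, the problem is to estimate a triangular matrix $G$ with $GJG^T=J+E$.
The identity $EG^{-T}=GJ-JG^{-T}$ bounds $G-I$ entry by entry, which handles all
diagonal scalings at once. The only quantity left is $\|G^{-1}\|_2$, and a bound
for it can be read off from the block form of $GG^T$. For symmetric $\Delta K$
with $\|L^{-1}\|_2^2\|\Delta K\|_F<1$, this proves that the perturbed
factorization exists and gives a bound that implies the one in \cite{LY}.

Several ingredients are classical. The block construction of the factor is the
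usual one for saddle point and quasidefinite matrices \cite{Zhao,Van}. For the
reduction to a perturbation of the identity see Stewart \cite{St93}, and for the
insertion of a diagonal scaling see Chang \cite{Chang} and Stewart \cite{St97}.
Multiplying by an inverse factor to separate lower and upper triangular terms is
the device of the textbook uniqueness proof for triangular factorizations. Among
related results, Edelman and Mascarenhas \cite{EM} compare $G-I$ with $E$ in the
definite case, with no smallness assumption but with constants depending on the
dimension. Rozlo\v{z}n\'{\i}k, Okulicka-D\l u\.zewska and Smoktunowicz \cite{ROS}
use block formulas to bound the conditioning of indefinite Cholesky factors. What
is offered here is the combination in Lemma~\ref{lem:main}, for which we know of
no earlier source.

Section 2 fixes notation and proves this lemma. Section 3 deduces the normwise
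theorem, Section 4 deduces its componentwise counterpart, and Section 5 concludes.

\section{Notation and basics}

The spectral and Frobenius norms are written $\|\cdot\|_2$ and $\|\cdot\|_F$. They
satisfy
\begin{equation}\label{eq:norm}
\|X\|_2\le\|X\|_F,\qquad \|XYZ\|_F\le\|X\|_2\|Y\|_F\|Z\|_2 .
\end{equation}
Absolute values of matrices, and the relation $\le$ between matrices, are taken
entrywise. Thus $|X|\le|Y|$ implies $\|X\|_F\le\|Y\|_F$. For symmetric matrices,
$X\succeq Y$ means that $X-Y$ is positive semidefinite. For nonsingular $X$ we put
$\kappa_2(X)=\|X\|_2\|X^{-1}\|_2$ and
$\operatorname{cond}_F(X)=\bigl\||X^{-1}||X|\bigr\|_F$. The diagonal matrices of
order $m+n$ with positive diagonal form the set $\mathbb{D}$.

The only fact about factorizations that we assume is the ordinary Cholesky
theorem: a symmetric positive definite matrix equals $XX^T$ for exactly one lower
triangular $X$ with positive diagonal.

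\begin{lemma}\label{lem:main}
Let $E$ be symmetric of order $m+n$, with $\|E\|_F\le\eta<1$. Then $J+E=GJG^T$ for
a lower triangular $G$ with positive diagonal, and
\begin{equation}\label{eq:lem}
\|D(G-I)\|_F\le\frac{\|DE\|_F}{\sqrt{1-\eta}}\qquad\text{for all }D\in\mathbb{D}.
\end{equation}
\end{lemma}

\begin{proof}
Partition $J+E$ conformally with $J$, and reverse the sign of its last block:
\[
J+E=\begin{bmatrix}P&R^T\\ R&-Q\end{bmatrix},\qquad
H=\begin{bmatrix}P&R^T\\ R&Q\end{bmatrix}.
\]
The entries of $H-I$ agree with those of $E$ up to sign, so
$\|H-I\|_2\le\|E\|_F\le\eta$. Hence $H\succeq(1-\eta)I$, and $P$ and $Q$ are
positive definite. We can therefore define $G$ by two ordinary Cholesky
factorizations:
\begin{equation}\label{eq:G}
G=\begin{bmatrix}G_{11}&0\\ G_{21}&G_{22}\end{bmatrix},\qquad
G_{11}G_{11}^T=P,\quad G_{21}=RG_{11}^{-T},\quad G_{22}G_{22}^T=Q+G_{21}G_{21}^T .
\end{equation}
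Block multiplication shows that $GJG^T=J+E$ and that
\begin{equation}\label{eq:gram}
GG^T=H+\begin{bmatrix}0&0\\ 0&2G_{21}G_{21}^T\end{bmatrix}\succeq(1-\eta)I .
\end{equation}
Thus $\|G^{-T}\|_2\le1/\sqrt{1-\eta}$.

Next, multiply $E=GJG^T-J$ on the right by $G^{-T}$:
\begin{equation}\label{eq:split}
EG^{-T}=GJ-JG^{-T}.
\end{equation}
Write $G=(g_{ij})$. Since $JG^{-T}$ is upper triangular, the $(i,j)$ entry of
$EG^{-T}$ is $\pm g_{ij}$ for $i>j$. Its $(i,i)$ entry is
$\pm(g_{ii}-g_{ii}^{-1})=\pm(g_{ii}-1)(1+g_{ii}^{-1})$, where $g_{ii}>0$. As $G-I$
vanishes above the diagonal, it follows that
\begin{equation}\label{eq:entry}
|G-I|\le|EG^{-T}| .
\end{equation}
Scaling the rows preserves this inequality, so
$\|D(G-I)\|_F\le\|DEG^{-T}\|_F\le\|DE\|_F/\sqrt{1-\eta}$.
\end{proof}

\section{Rigorous perturbation bounds with normwise perturbation}

The following theorem applies in particular to every matrix of the form
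\eqref{eq:K}. Its conclusions \eqref{eq:pert} and \eqref{eq:LY} for $\eta<1/2$
constitute \cite[Theorem 3.1]{LY}.

\begin{theorem}\label{thm:norm}
Let $K=LJL^T$ with $L$ nonsingular and lower triangular, and let $\Delta K$ be
symmetric. Put
\[
\eta=\|L^{-1}\|_2^2\|\Delta K\|_F,\qquad
\beta=\|L^{-1}\|_2\Bigl[\inf_{D\in\mathbb{D}}\kappa_2(LD^{-1})\Bigr]\|\Delta K\|_F .
\]
If $\eta<1$, then there is a generalized Cholesky factorization
\begin{equation}\label{eq:pert}
K+\Delta K=(L+\Delta L)J(L+\Delta L)^T
\end{equation}
in which the diagonal of $L+\Delta L$ has the same signs as that of $L$, and
\begin{equation}\label{eq:new}
\|\Delta L\|_F\le\frac{\beta}{\sqrt{1-\eta}} .
\end{equation}
In particular, if $\eta<1/2$, then
\begin{equation}\label{eq:LY}
\|\Delta L\|_F\le\frac{\sqrt2\,\beta}{\sqrt2-1+\sqrt{1-2\eta}}\le(2+\sqrt2)\,\beta .
\end{equation}
\end{theorem}

\begin{proof}
The symmetric matrix $E=L^{-1}(\Delta K)L^{-T}$ has $\|E\|_F\le\eta$. Take $G$ from
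Lemma~\ref{lem:main} and set $\Delta L=L(G-I)$. Then $L+\Delta L=LG$ is lower
triangular with the required diagonal signs, and
$(LG)J(LG)^T=L(J+E)L^T=K+\Delta K$. For each $D\in\mathbb{D}$, \eqref{eq:norm} and
\eqref{eq:lem} give
\[
\|\Delta L\|_F\le\|LD^{-1}\|_2\|D(G-I)\|_F
\le\frac{\|LD^{-1}\|_2\|DL^{-1}\|_2\|\Delta K\|_F\|L^{-1}\|_2}{\sqrt{1-\eta}} .
\]
The infimum over $D$ is \eqref{eq:new}.

It remains to compare constants when $\eta<1/2$. Let $s=\sqrt{1-2\eta}\in(0,1]$.
The triangle inequality for $(1,1)=(1,s)+(0,1-s)$ reads
$\sqrt2\le\sqrt{1+s^2}+1-s$. Therefore
\begin{equation}\label{eq:const}
\frac1{\sqrt{1-\eta}}=\frac{\sqrt2}{\sqrt{1+s^2}}
\le\frac{\sqrt2}{\sqrt2-1+s}\le2+\sqrt2 ,
\end{equation}
which proves \eqref{eq:LY}.
\end{proof}

The next remarks set the proof and the statement beside those of \cite{LY}.

\begin{remark}
The proof in \cite{LY} quotes three results: the existence of the factorization of
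$K+t\Delta K$ from \cite{WZ,LYS}, a norm inequality for the triangular part of a
symmetric matrix from \cite{Chang}, and a lemma on continuous solutions of
quadratic inequalities from \cite{CS}. It also needs the factor to be continuous
in $t$. None of these is used above. The reason can be seen by putting $X=G-I$.
The earlier proof works with $E=XJ+JX^T+XJX^T$ and has to control the last term.
Identity \eqref{eq:split} groups the same terms as $E=XJG^T+JX^T$, so the
nonlinearity is confined to the factor $G^T$, whose inverse is already bounded by
\eqref{eq:gram}.
\end{remark}

\begin{remark}
The number $\beta$ is the first-order bound \cite[(3.11)]{LY}, derived there from
\cite{WZ}. By \eqref{eq:new}, multiplying it by $\sqrt2$ makes it rigorous
throughout the range $\eta<1/2$, whereas the corresponding multiplier in \cite{LY}
is $2+\sqrt2$. We make no claim that \eqref{eq:new} improves on bounds of a
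different form, such as the matrix-vector equation bound of \cite{LYS}.
\end{remark}

\begin{remark}\label{rem:sharp}
The constant $1$ in the hypothesis $\eta<1$ cannot be increased, even for matrices
of the form \eqref{eq:K}. Take $m=n=1$, $0<\gamma<1$, and
\[
L=\begin{bmatrix}1&0\\ \gamma&1\end{bmatrix},\qquad
K=\begin{bmatrix}1&\gamma\\ \gamma&\gamma^2-1\end{bmatrix},\qquad
\Delta K=\begin{bmatrix}-1&0\\ 0&0\end{bmatrix}.
\]
The $(1,1)$ entry of $K+\Delta K$ is zero, so this matrix has no generalized
Cholesky factorization. Yet $\eta=\|L^{-1}\|_2^2\to1$ as $\gamma\to0$.
\end{remark}

\begin{remark}\label{rem:rank}
The factor in Theorem~\ref{thm:norm} is unique. Indeed, any factor of $K+\Delta K$
with the diagonal signs of $L$ has the form $LG$, where $G$ is lower triangular
with positive diagonal and $GJG^T=J+E$. The blocks of this equation are the
relations \eqref{eq:G}, which determine $G$. Diagonal signs cannot change along a
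continuous path of nonsingular triangular matrices, so our $\Delta L$ is the one
estimated in \cite{LY}.

For matrices of the form \eqref{eq:K}, the description of $L$ in \cite{LY} also
records that $L_{21}$ has full row rank. The perturbed factor has this property
exactly when the $(2,1)$ block of $K+\Delta K$ does, and $\eta<1/2$ does not
ensure it. For example, take $K$ as in Remark~\ref{rem:sharp} with $\gamma=1/10$,
and let $\Delta K$ cancel its two off-diagonal entries. Then
$\eta\le\sqrt2\,\gamma(1+\gamma)^2<1/2$, but every factor of $K+\Delta K$ is
diagonal. So \eqref{eq:pert} must be read without a rank condition on that block,
in \cite{LY} as well as here.
\end{remark}

\section{Rigorous perturbation bounds with componentwise perturbation}

Backward error analysis describes a computed factor $\widetilde L$ by relations of
the type
\begin{equation}\label{eq:comp}
K+\Delta K=\widetilde LJ\widetilde L^T,\qquad
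|\Delta K|\le\varepsilon|\widetilde L||\widetilde L^T| ,
\end{equation}
which we take as a hypothesis. In \cite[(4.1)]{LY} the last two factors are printed
in the opposite order. The order in \eqref{eq:comp} is the one used in the proof
of \cite[Theorem 4.1]{LY}.

\begin{theorem}\label{thm:comp}
Let $K$ and $\Delta K$ be symmetric and satisfy \eqref{eq:comp}, where
$\varepsilon\ge0$ and $\widetilde L$ is nonsingular and lower triangular. If
\[
\widetilde\eta=\operatorname{cond}_F(\widetilde L)
\operatorname{cond}_F(\widetilde L^{-T})\,\varepsilon<1,
\]
then $K$ has a generalized Cholesky factorization $K=LJL^T$ for which
$\Delta L=\widetilde L-L$ satisfies
\begin{equation}\label{eq:compbound}
\|\Delta L\|_F\le\frac{1}{\sqrt{1-\widetilde\eta}}
\Bigl[\inf_{D\in\mathbb{D}}\|\widetilde LD^{-1}\|_2\,
\bigl\|D|\widetilde L^{-1}||\widetilde L|\bigr\|_2\Bigr]
\operatorname{cond}_F(\widetilde L)\,\varepsilon .
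\end{equation}
\end{theorem}

\begin{proof}
Let $M=|\widetilde L^{-1}||\widetilde L|$, so that
$\|M\|_F=\operatorname{cond}_F(\widetilde L)$ and
$\|M^T\|_F=\operatorname{cond}_F(\widetilde L^{-T})$. By \eqref{eq:comp}, the
symmetric matrix $E=-\widetilde L^{-1}(\Delta K)\widetilde L^{-T}$ satisfies
$|E|\le\varepsilon MM^T$. Hence
\[
\|E\|_F\le\widetilde\eta,\qquad
\|DE\|_F\le\varepsilon\|DM\|_2\|M\|_F\quad(D\in\mathbb{D}).
\]
Take $G$ from Lemma~\ref{lem:main} and set $L=\widetilde LG$. Then
$LJL^T=\widetilde L(J+E)\widetilde L^T=K$, and by \eqref{eq:lem},
\[
\|\Delta L\|_F\le\|\widetilde LD^{-1}\|_2\|D(G-I)\|_F
\le\frac{\|\widetilde LD^{-1}\|_2\|DM\|_2\|M\|_F\,\varepsilon}
{\sqrt{1-\widetilde\eta}} .
\]
The infimum over $D$ is \eqref{eq:compbound}.
\end{proof}

\begin{remark}
When $\widetilde\eta<1/2$, both bounds of \cite[Theorem 4.1]{LY} follow from
\eqref{eq:compbound}. It suffices to use $\|\Delta L\|_2\le\|\Delta L\|_F$ and to
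apply \eqref{eq:const} with $\widetilde\eta$ in place of $\eta$.
\end{remark}

\section{Concluding remarks}

Both theorems of Li and Yang come down to two facts about the factor $G$ of $J+E$,
for symmetric $E$ with $\|E\|_F<1$: the lower bound \eqref{eq:gram} on $GG^T$ and
the entrywise inequality \eqref{eq:entry}. Arguing from these facts doubles the
admissible size of the perturbation and lowers the constants. The infima over $D$
are the same as in \cite{LY}, so any scaling chosen to evaluate the bounds there
serves equally for \eqref{eq:new} and \eqref{eq:compbound}.

\end{document}
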